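\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\vt}{\vartheta}
\newcommand{\Fx}{F_{\rm ext}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1: #2.}\ }

\title{Single-fit inference for the realized prediction error of equivariant algorithms with many predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without new patients, a fitted prediction model is usually assessed by refitting the algorithm or by a correction derived for one particular estimator. In this article, we ask when the training sample and the fitted score suffice, with no knowledge of the algorithm. In proportional dimensions, we prove that this is impossible for unrestricted algorithms, and we give two settings in which symmetry of the algorithm replaces stability. The first is a logistic model with $p<n$ centered Gaussian predictors of unknown covariance, whose intercept and positive signal strength lie in a known compact range. For every algorithm that is equivariant under linear changes of the predictors, we construct intervals for realized performance that are valid in finite samples. When $p/n$ stays away from zero and one, their length is $O_P(n^{-1/2})$ for bounded losses and the AUC, even under separation. After local averaging over the two scalar parameters, the accompanying estimator is asymptotically optimal among invariant estimators, which include cross-validation. The second setting has exchangeable, possibly non-Gaussian predictors whose distribution is known or can be sampled. Under a Lipschitz single-index model with moment bounds and $\log p=o(n^{1/8})$, we consistently estimate the same measures for every permutation-equivariant algorithm, including the lasso, stepwise selection, and random forests. This result needs no sparsity, but its rate is slow and it carries no computational guarantee.
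\end{abstract}

\noindent\textbf{Keywords.}\ Black-box validation; Cross-validation; Equivariance; Logistic regression; Prediction error; Proportional asymptotics.

\section{Introduction}

A clinical prediction model is judged by how the score that was actually fitted performs in future patients. Its performance on the training sample overstates this quantity, and the overstatement is large when predictors are numerous. The customary remedies are cross-validation and the bootstrap (Harrell et al., 1996). For logistic maximum likelihood with Gaussian predictors in proportional dimensions, Park and Lee (2026) proved that the bootstrap correction can remain biased. They then showed that no resampling is needed: one fit yields root-$n$ confidence intervals for its own realized Brier and log losses.

However, a prediction model is rarely the result of one call to maximum likelihood. Analysts select variables, tune penalties, shrink coefficients, change method after separation, and keep the best of several candidates. The resulting algorithm can be nonconvex, discontinuous, expensive to repeat, or undocumented. A correction obtained from an estimating equation is then unavailable.

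In this article, we study validation that uses the training sample and the fitted score, but never inspects or reruns the algorithm. We show that a symmetry of the algorithm can be enough. The method uses the training sample to construct synthetic populations, and it evaluates the fixed score on them as though they were external populations. One construction serves all algorithms with the given symmetry. It works even though, in these dimensions, the true population cannot be estimated consistently.

Prior studies restrict the algorithm or require further runs of it. Normal approximations for cross-validation rest on stability (Bayle et al., 2020; Austern and Zhou, 2020). Recent work in proportional dimensions bounds the bias and variance of cross-validation under stability conditions (arXiv:2612.22189) and corrects its intervals for ridge regression (arXiv:2612.41595). Approximate leave-one-out formulas avoid refits by using the form of a convex objective (Rahnama Rad and Maleki, 2020; Bellec, 2026). Wild refitting treats the algorithm as a black box, but it reruns the algorithm and gives upper bounds on excess risk (Wainwright, 2025; Hu and Simchi-Levi, 2026).

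We establish three main results. First, in the Gaussian logistic model in proportional dimensions, no single-fit estimator is consistent uniformly over all algorithms (Theorem~\ref{thm:lower}). The obstacle is that an algorithm may know something about the coefficients that the validator does not. Elder (2016) identified this asymmetry as a source of lower bounds in adaptive data analysis and removed it by assuming a shared, correct prior. We remove it through equivariance, so that the coefficients can remain fixed.

Second, we treat the Gaussian logistic model with unknown covariance and $p<n$, given a compact range for the intercept and the positive signal strength. For every linearly equivariant algorithm and every performance measure, we obtain intervals with finite-sample coverage (Theorem~\ref{thm:finite}). For $p/n$ bounded away from zero and one, estimation error and interval length are $O_P(n^{-1/2})$ for bounded losses, the AUC, and the log loss of bounded linear fits (Theorem~\ref{thm:rate}). This includes the region where maximum likelihood does not exist (Cand\`es and Sur, 2020). After averaging the two scalars over any square of side much larger than $n^{-1/2}$, a second interval attains nominal coverage asymptotically, and no invariant estimator has smaller first-order mean squared error (Theorem~\ref{thm:optimal}). The competitors may know the algorithm and refit it without limit.

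Estimating the error of a classifier by its posterior mean was proposed by Dalton and Dougherty (2011), and Zollanvari and Dougherty (2013) analyzed this estimator for Gaussian classes with known covariance. Exact frequentist properties of invariant posteriors are classical (Severini et al., 2002), as is taking a union over a confidence set for a nuisance parameter (Berger and Boos, 1994). Our contribution is frequentist control of this construction, uniformly over algorithms and covariances, when the population has of order $n^2$ unknown parameters.

Third, we treat exchangeable predictors that need not be Gaussian, assuming that their distribution is known or can be sampled. Under a Lipschitz single-index model with moment bounds and $\log p=o(n^{1/8})$, a single synthetic population gives consistent estimates for every permutation-equivariant algorithm (Theorem~\ref{thm:exchangeable}). If the coefficients are exchangeable random effects, neither the predictors nor the algorithm need any symmetry. The proof rests on a bound for arbitrary priors that holds at each sample size (Theorem~\ref{thm:prior}). It shows that validation tolerates an information advantage of $o(\sqrt n)$ on the side of the algorithm, and this threshold is sharp (Proposition~\ref{prop:sharp}). Averaging over permutations comes from compound decision theory (Robbins, 1951), and Yekutieli and Weinstein (2019) used a nonparametric exchangeable prior to estimate logistic coefficients.

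Section~\ref{sec:model} defines the targets and the classes of algorithms, and Section~\ref{sec:limits} gives the impossibility result. Sections~\ref{sec:gaussian} and~\ref{sec:general} treat Gaussian and general predictors, and Section~\ref{sec:discussion} discusses limitations. The appendices contain all proofs.

\section{Model}\label{sec:model}

\subsection{Fitted scores and target performance}

The training sample $\cD=\{(X_i,Y_i):1\le i\le n\}$ consists of independent draws from a distribution $P$ on $\R^p\times\{0,1\}$. We write $\mu$ for the distribution of $X$ and $\eta(x)=\Prob(Y=1\mid X=x)$. Let $s(v)=(1+e^{-v})^{-1}$ and $\ell_y(v)=\log(1+e^v)-yv$. Sections~\ref{sec:limits} and~\ref{sec:gaussian} use the model
\begin{equation}\label{eq:gauss}
X\sim N_p(0,\Sigma),\qquad \eta(x)=s(\theta+x^\top\beta),\qquad \Sigma\succ0,
\end{equation}
with signal strength $\gamma=(\beta^\top\Sigma\beta)^{1/2}$.

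An algorithm $\cA$ maps $\cD$ and an independent random seed to a score $\widehat f:\R^p\to\R$, jointly measurably. The score need not be linear. A performance measure $F(f,P)$ is a real measurable functional of the distribution of $(Y,f(X))$ under $P$. Our target is the realized performance
\[
\Fx=F(\widehat f,P).
\]
A \emph{bounded loss} is the expectation of a measurable function of $(Y,f(X))$ with values in $[0,1]$. Examples are the misclassification rate and the Brier loss $B=\E\{Y-s(f(X))\}^2$. The log loss is $R=\E\ell_Y(f(X))$. The area under the ROC curve (AUC), denoted by $A$, is the probability that a case outranks an independent non-case, with ties counted as one half.

\subsection{Equivariant algorithms and single-fit estimators}

For an invertible matrix $L$, let $L\cD=\{(LX_i,Y_i)\}$. An algorithm is \emph{equivariant} under a group of such matrices if, for every data set $\cD$ and every $L$ in the group, the seeds can be coupled so that
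\[
\cA(L\cD)(Lx)=\cA(\cD)(x)\qquad\text{for all }x.
\]
An undefined fit is replaced by the zero score.

We call $\cA$ \emph{linearly equivariant} if the group contains all invertible matrices. Examples are maximum likelihood, Firth's method, discriminant analysis, and uniform shrinkage of these fits. Maximizing any criterion of the fitted values over linear scores, such as the empirical AUC, is another example when ties are resolved by the fitted values. Moreover, any algorithm becomes linearly equivariant if the predictors are first whitened by their sample second-moment matrix and then rotated uniformly at random. Ridge regression and the lasso on the original predictors are not in this class.

We call $\cA$ \emph{permutation equivariant} if the group consists of the permutation matrices. This holds whenever no predictor is singled out by its position and ties are broken at random. It covers tuned ridge and lasso fits, screening, stepwise and best-subset selection, boosting, and random forests.

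A \emph{single-fit estimator} is a possibly randomized function $T(\cD,\widehat f)$ that is the same for all algorithms under consideration.

\section{Limits of single-fit validation}\label{sec:limits}

We first show that the class of algorithms must be restricted.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:gauss} with $p/n\to\kappa\in(0,\infty)$, where $\theta=0$, $\gamma>0$, and $\Sigma$ are known. There is $c=c(\kappa,\gamma)>0$ such that every sequence of single-fit estimators satisfies
\[
\liminf_{n\to\infty}\ \sup_{\beta,\cA}\E(T-B_{\rm ext})^2\ge c.
\]
The supremum is over $\beta^\top\Sigma\beta=\gamma^2$ and algorithms with linear scores. If $\Sigma=\operatorname{diag}(4,4^2,\ldots,4^p)$, it may be restricted to permutation-equivariant algorithms.
\end{theorem}

The proof compares an algorithm that happens to return the true coefficients with one that returns a posterior draw. Together with the data, their outputs have the same distribution, but their realized losses differ. The last assertion shows that a symmetry may be useless if the predictor distribution lets the algorithm recognize the coordinates. We therefore pair arbitrary covariance with linear equivariance in Section~\ref{sec:gaussian}, and exchangeable predictors with permutation equivariance in Section~\ref{sec:general}.

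\section{Inference for realized performance under Gaussian predictors}\label{sec:gaussian}

\subsection{Estimation from synthetic populations}

Assume \eqref{eq:gauss} with $2\le p<n$ and unknown $(\theta,\beta,\Sigma)$. We suppose that $\vt=(\theta,\gamma)$ lies in a known rectangle
\[
\Theta=[-\theta_+,\theta_+]\times[\gamma_-,\gamma_+],\qquad \theta_+>0,\quad 0<\gamma_-<\gamma_+<\infty.
\]
Let $\mathbf X$ be the design matrix and $\mathbf Y$ the response vector. Write $\mathbf X=QM$, where the columns of $Q\in\R^{n\times p}$ are an orthonormal basis chosen as a measurable function of the column space. Define
\[
\widetilde f(q)=\widehat f(M^\top q),\qquad \cI=(Q,\mathbf Y,\widetilde f).
\]
A statistic or event is \emph{invariant} if its conditional distribution given $(\cD,\widehat f)$ depends only on $\cI$. For a linearly equivariant algorithm, cross-validation and bootstrap estimates are invariant. So is the single-fit estimator of Park and Lee for maximum likelihood.

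We need a simple pilot estimator of $\vt$. Let $\kappa'=(p-1)/(n-1)$, let $\bar Y$ be the sample prevalence, and define
\[
\widehat a^{\,2}=\frac{(\|Q^\top\mathbf Y\|^2/n-\kappa'\bar Y)_+}{1-\kappa'},\qquad
\psi(\vt)=\E\{(1,Z_1)\,s(\theta+\gamma Z_1)\},\qquad Z_1\sim N(0,1).
\]
With $\widehat a\ge0$, let $\widehat\vt$ minimize $\|\psi(\vt)-(\bar Y,\widehat a)\|$ over $\Theta$. Its distribution depends on the parameters only through $\vt$. Hence the $(1-\alpha/2)$-quantile $r(\vt)$ of $\|\widehat\vt-\vt\|$ is a known function, and
$\mathcal C=\{\vt\in\Theta:\|\widehat\vt-\vt\|\le r(\vt)\}$ is a confidence set of level $1-\alpha/2$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Validation of a linearly equivariant fit\par\smallskip\hrule\smallskip
\noindent\textbf{Step 1 (Synthetic populations):} For $\vt\in\Theta$, let $\nu_\vt$ be the distribution of the population $P^*$ in \eqref{eq:gauss} with intercept $\theta$ and
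\[
(\Sigma^*)^{-1}\sim\operatorname{Wishart}_p\{n,(\mathbf X^\top\mathbf X)^{-1}\},\qquad \beta^*=\gamma(\Sigma^*)^{-1/2}U,
\]
where $U$ is independent and uniform on the unit sphere. Let $\cL=\exp\{-\sum_i\ell_{Y_i}(\theta+X_i^\top\beta^*)\}$. Define the probability measures $d\Pi_\vt\propto\cL\,d\nu_\vt$ and, with $\vt$ ranging over $\Theta$, $d\Pi\propto\cL\,d\nu_\vt\,d\vt$.\\[3pt]
\textbf{Step 2 (Evaluation):} Keep $\widehat f$ fixed and let $F^*=F(\widehat f,P^*)$. Let $\widehat F$ be the mean of $F^*$ under $\Pi$. Let $I_\alpha$ and $I_\alpha(\vt)$ be the closed intervals between its $\alpha/2$ and $1-\alpha/2$ quantiles under $\Pi$ and $\Pi_\vt$.\\[3pt]
\textbf{Step 3 (Finite-sample interval):} Let $J_\alpha$ be the smallest closed interval containing $I_{\alpha/2}(\vt)$ for all $\vt\in\mathcal C$.
\smallskip\hrule\medskip

Step~1 does not involve the algorithm, so it is carried out once for all fits.

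\subsection{Finite-sample coverage and root-$n$ accuracy}

In the following theorem, we identify the exact conditional distribution of realized performance.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:gauss}, $2\le p<n$, and $\vt\in\Theta$. Let $\cA$ be linearly equivariant and let $F$ be any performance measure. Then the distribution of $F^*$ under $\Pi_\vt$ is the conditional distribution of $\Fx$ given $\cI$. For $0<\alpha<1$,
\[
\Prob(\Fx\in J_\alpha)\ge1-\alpha.
\]
\end{theorem}

Coverage alone would be of little use if the intervals were wide. The synthetic parameters $(\beta^*,\Sigma^*)$ do not approach the true ones, and $\widehat f$ may depend on the data in any equivariant way. Nevertheless, the next theorem gives the parametric rate. We use the following condition, for fixed $\kappa_0>0$ and $K<\infty$.

\medskip\noindent\textbf{Condition G.} We have $\kappa_0\le p/n\le1-\kappa_0$. The measure $F$ is a bounded loss or the AUC. Alternatively, $F$ is the log loss and $\widehat f(x)=\widehat b+x^\top\widehat\beta$ with $\widehat b^{\,2}+\|\mathbf X\widehat\beta\|^2/n\le K$.

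\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:finite} and Condition G, there are $C$ and $n_0$, depending only on $(\Theta,\kappa_0,K)$, such that for $n\ge n_0$,
\[
\E(\widehat F-\Fx)^2\le C/n,\qquad \E(\widehat F-\Fx)^4\le C/n^2.
\]
For fixed $\alpha$, the lengths of $I_\alpha$ and $J_\alpha$ are $O_P(n^{-1/2})$, uniformly over $(\theta,\beta,\Sigma)$, $\cA$, and $F$.
\end{theorem}

Leave-one-out cross-validation has no such guarantee. For example, reversing the sign of the score whenever the sample size is odd preserves equivariance.

\begin{remark}[Selection]
An analyst may compute $\widehat F$ for many equivariant fits, design further equivariant fits from the results, and report the best one. If each choice uses only invariant statistics, the whole procedure is linearly equivariant. Theorems~\ref{thm:finite} and~\ref{thm:rate} then apply to the reported fit with no adjustment for multiplicity.
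\end{remark}

\subsection{Nominal coverage and optimality}

The interval $J_\alpha$ is conservative. For sharp constants, we average $\vt$ over a square $\cW\subset\Theta$ of side $w$ and write $\Prob_\cW$ and $\E_\cW$. There is no averaging over $\Sigma$ or the direction of $\beta$, because the quantities below do not depend on them.

\begin{theorem}\label{thm:optimal}
Under the assumptions of Theorem~\ref{thm:rate}, the following hold for $n\ge n_0$, with $C$ depending only on $(\Theta,\kappa_0,K)$.

(a) For every invariant event $\mathcal E$,
\[
\Prob_\cW(\Fx\in I_\alpha,\ \mathcal E)-(1-\alpha)\Prob_\cW(\mathcal E)\ge-\frac{C}{w\sqrt n}.
\]
If the distribution of $F^*$ under $\Pi$ almost surely has no atoms, the left side is also at most $C/(w\sqrt n)$.

(b) For every invariant estimator $T$, which may depend on $\cA$ and $\cW$,
\[
n\,\E_\cW(\widehat F-\Fx)^2\le n\,\E_\cW(T-\Fx)^2+\frac{C}{w\sqrt n}.
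\]
\end{theorem}

Both remainders vanish when $w\sqrt n\to\infty$, even if $w\to0$. By (a), coverage survives conditioning on an invariant event of nonvanishing probability, such as a favorable estimate. By (b), access to the algorithm gives invariant estimators no first-order advantage.

\begin{remark}[Maximum likelihood]\label{rem:mle}
Let $\cA$ be maximum likelihood and $p/n\to\kappa$. Let $\cW$ shrink, with $w\sqrt n\to\infty$, to a point at which $\kappa$ is strictly below the existence threshold. Theorem~4 of Park and Lee (2026) states that the scaled Brier error of their estimator is asymptotically $N(0,\Sigma_{BB})$, uniformly near that point. Part (b) then gives $\limsup n\E_\cW(\widehat B-B_{\rm ext})^2\le\Sigma_{BB}$. Thus ignoring the form of the estimator costs nothing to first order.
\end{remark}

\section{Estimation of realized performance under general predictors}\label{sec:general}

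\subsection{Estimation with an exchangeable prior}

We now allow non-Gaussian predictors, $p>n$, and an unknown link. Suppose that
\begin{equation}\label{eq:index}
\eta(x)=s\{h(\theta+x^\top\beta)\},\qquad h(0)=0,\qquad h\text{ is 1-Lipschitz}.
\end{equation}
The logistic model is the case $h(v)=v$. The predictors are divided into $m$ known blocks, and $\mathcal G$ denotes the group of permutations within blocks. The basic case is $m=1$. A predictor that receives special treatment, such as age, can form its own block. We assume that, for a constant $K$,
\begin{equation}\label{eq:moments}
\max_j\E X_j^2\le K,\quad \E(X^\top v)^2\le K\|v\|^2,\quad \theta^2+\|\beta\|^2\le K,\quad \int e^{|\theta+x^\top\beta|}\,d\mu(x)\le K.
\end{equation}
The second bound is required only for vectors $v$ that sum to zero in each block. These conditions hold for uniformly sub-Gaussian predictor vectors and bounded $(\theta,\|\beta\|)$.

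\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Validation with an exchangeable prior\par\smallskip\hrule\smallskip
\noindent\textbf{Step 1 (Working prior):} Draw the following independently. The intercept is standard Cauchy. In each block, the coefficients are a sample from a Dirichlet process with concentration one and standard Cauchy base measure. The link is continuous, vanishes at zero, and has independent fair slopes $\pm1$ on the cells of the grid $n^{-1/3}\mathbb Z$. Clip the resulting log odds to $[-\tfrac13\log n,\tfrac13\log n]$.\\[3pt]
\textbf{Step 2 (Evaluation):} Let $\widehat\eta$ be the posterior mean of the regression function given $\cD$. Let $\widehat P$ have predictor distribution $\mu$ and regression function $\widehat\eta$. Return $\widehat F=F(\widehat f,\widehat P)$.
\smallskip\hrule\medskip

We consider two cases. In case (a), $\beta$ is fixed, $\mu$ is invariant under $\mathcal G$, and $\cA$ is equivariant under $\mathcal G$. In case (b), $\mu$ and $\cA$ need no symmetry, and $\beta$ is drawn independently of the predictors from an unknown $\mathcal G$-invariant distribution that satisfies \eqref{eq:moments} almost surely. Expectations in case (b) include this draw.

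\begin{theorem}\label{thm:exchangeable}
Assume \eqref{eq:index}, \eqref{eq:moments}, $n\ge3$, and case (a) or (b). For every bounded loss and for the AUC,
\[
\E(\widehat F-\Fx)^2\le C\left\{\frac{m^4\log^8(np)}{n}\right\}^{1/6},
\]
where $C$ depends only on $K$. If $\widehat f\in L^2(\mu)$, the same bound holds for $(\widehat R-R_{\rm ext})/(1+\|\widehat f\|_{L^2(\mu)})$.
\end{theorem}

For fixed $m$, the estimator is consistent when $\log p=o(n^{1/8})$. The coefficients may all be nonzero, and $\widehat\eta$ need not approach $\eta$.

\begin{remark}[Unknown predictor distribution]
The function $\widehat\eta$ does not involve $\mu$. For a bounded loss, replacing $\mu$ by $N$ independent unlabeled patients adds at most $1/(4N)$ to the mean squared error. Replacing $\mu$ by any estimate $\widehat\mu$ changes $\widehat F$ by at most their total variation distance. Suppose that the predictors are independent, identically distributed within blocks, and take at most $k$ values each. Let $\widehat\mu$ be the product of the pooled empirical marginals. By Pinsker's inequality and the chi-squared bound on relative entropy, the mean squared distance is at most $m(k-1)/(2n)$. In this setting, the training sample alone suffices.
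\end{remark}

\subsection{A bound for arbitrary priors}

Theorem~\ref{thm:exchangeable} follows from a result with no regression model and no dimension. Let $\mu$ be any distribution, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The true $\eta$ is drawn from a distribution $\Pi_0$ that the algorithm may know. The validator uses a prior $\Pi_1$, with posterior mean $\widehat\eta$. Let $\cL_0$ and $\cL_1$ be the two marginal likelihoods of $n+1$ observations. With expectations under $\Pi_0$, define
\[
K_0=\E\frac1{4\eta(X)\{1-\eta(X)\}},\qquad H^2=\E\log^2(\cL_0/\cL_1).
\]
Thus $K_0$ is finite when the responses are sufficiently noisy, and $H$ measures the information advantage of the algorithm.

\begin{theorem}\label{thm:prior}
Suppose that $\delta\le\eta\le1-\delta$ under $\Pi_1$, where $\delta\ge1/(2\sqrt n)$. Let $\widehat g$ be any function computed from $\cD$ and an independent seed, with $\|\widehat g\|_\mu\le1$. Then, for every $n$,
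\[
\E\langle\widehat g,\widehat\eta-\eta\rangle^2\le\left(\frac{K_0}{n}\right)^{1/4}+\frac{K_0^{1/2}H+\delta^{-1}}{\sqrt n}.
\]
\end{theorem}

Two known arguments control quantities of this kind on average over sample sizes. Posterior correlations are bounded by the gain from one more observation (Montanari, 2008), and cumulative predictive regret is bounded by a relative entropy (Yang and Barron, 1999). To reach a given $n$, we insert an artificial patient whose response is a coin toss. This device is a form of sample amplification (Axelrod et al., 2020). It shows that one more observation can never help much.

In Theorem~\ref{thm:exchangeable}, $\Pi_0$ is uniform on the permutations of $\beta$. The advantage $H$ then reflects only the unordered list of coefficients, the intercept, and the link. The next proposition shows that the term $H/\sqrt n$ cannot be improved in general.

\begin{proposition}\label{prop:sharp}
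Fix $\gamma>0$, and let $n$ be large and $2\log n\le\log m\le\sqrt n$. There is a block size such that the following holds for $m$ blocks of independent Rademacher predictors and $\eta(x)=s(\gamma x_j)$ with unknown $j$:
\[
c\,\frac{\log m}{\sqrt n}\le\inf_T\sup_{j,\cA}\E(T-B_{\rm ext})^2\le C\left(n^{-1/4}+\frac{\log m}{\sqrt n}\right).
\]
Here $T$ ranges over single-fit estimators, $\cA$ ranges over $\mathcal G$-equivariant algorithms, and $c,C>0$ depend only on $\gamma$.
\end{proposition}

In this example, $H\le\log m+2$ and $p$ is exponential in $n$. It does not show that the exponent $1/6$ in Theorem~\ref{thm:exchangeable} is optimal.

\section{Discussion}\label{sec:discussion}

In this article, we showed that single-fit validation extends from particular estimators to entire symmetry classes of algorithms. The price is reliance on a model for the population. Algorithm~1 needs Gaussian predictors, the logistic link, and a range for $\vt$. Its sharp constants are proved only after local averaging and among invariant estimators. Algorithm~2 covers the usual selection and machine learning methods, but it needs exchangeable predictors or coefficients. We have not proved a running-time bound for either algorithm or studied them numerically.

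A natural next question is whether permutation-equivariant algorithms admit nearly root-$n$ intervals when $p/n$ is bounded. It is also of interest to treat rotation-equivariant algorithms, such as ridge regression and kernel methods, under an unknown covariance with bounded condition number.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Appendices}

Section~\ref{app:lower} proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp}. Section~\ref{app:gauss} proves Theorems~\ref{thm:finite}--\ref{thm:optimal}, and Section~\ref{app:general} proves Theorems~\ref{thm:prior} and~\ref{thm:exchangeable}. Positive constants $c$ and $C$ may change between lines.

\section{Limits of single-fit validation}\label{app:lower}

\begin{lemma}\label{lem:two}
Let $u$ have a prior distribution, let $\cD$ be drawn from $P_u$, and let $u'$ be an independent posterior draw given $\cD$. Consider algorithms $\cA_u$, together with the algorithm $\cA_*$ that draws $u'$ and runs $\cA_{u'}$. Over these algorithms and populations, every single-fit estimator of $B_{\rm ext}$ has worst-case mean squared error at least
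\[
\tfrac14\E\{B(f,P_{u'})-B(f,P_u)\}^2,\qquad f=\cA_u(\cD).
\]
\end{lemma}

\begin{proof}
The prior average of the error for $\cA_u$ under $P_u$ is $\E\{T(\cD,f)-B(f,P_u)\}^2$. Because $u$ and $u'$ are exchangeable given $\cD$, the average error for $\cA_*$ is $\E\{T(\cD,f)-B(f,P_{u'})\}^2$. Now use $(t-a)^2+(t-b)^2\ge(a-b)^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Because $\Sigma$ is known, we may take $\Sigma=I$ for the first assertion. Let $\beta$ be uniform on the sphere of radius $\gamma$, and let $\cA_\beta$ always return $f(x)=x^\top\beta$. Gaussian integration by parts gives $\E\{X\eta_\beta(X)\}=a\beta$ with $a=\E s'(\gamma Z_1)>0$. The Brier loss of the true score is constant on the sphere. Hence, by Bessel's inequality,
\[
B(f,P_{\beta'})-B(f,P_\beta)=\|\eta_\beta-\eta_{\beta'}\|_\mu^2\ge a^2\|\beta-\beta'\|^2.
\]
A cap of Euclidean radius $\rho\gamma$, with $\rho<1$, has prior mass at most $\rho^{p-1}$. We sum over the $2^n$ response vectors and bound each likelihood by one. This gives
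$\Prob(\|\beta-\beta'\|\le\rho\gamma)\le2^n\rho^{p-1}$, which tends to zero for $\rho=4^{-1/\kappa}$. Lemma~\ref{lem:two} proves the first assertion.

Next let $\Sigma=\operatorname{diag}(4,\ldots,4^p)$. Modify each algorithm so that it sorts the columns by their sums of squares, with random tie breaking, and undoes the sorting in its output. The result is permutation equivariant. By chi-squared tail bounds, the sorting is the identity with probability at least $1-2pe^{-cn}$. We may assume $T\in[0,1]$, so each mean squared error changes by $o(1)$, uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For the upper bound, let $\Pi_1$ be uniform on all indices and $\Pi_0$ uniform on the block of $j$. By equivariance, the error has the same distribution for every index in that block. We have $\cL_0/\cL_1\le m$ and $\Prob\{\log(\cL_0/\cL_1)<-t\}\le e^{-t}$, so $H\le\log m+2$. Apply Theorem~\ref{thm:prior} with $\widehat g=1-2s(\widehat f)$.

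The lower bound is a random coding calculation near capacity, in the spirit of Polyanskiy et al.\ (2010). Let the true index $J$ be uniform, and define $\Lambda_j=\sum_i\log[2s\{(2Y_i-1)\gamma X_{ij}\}]$. Given $J$, these variables are independent and lie on a lattice of span $\gamma$. For $j\ne J$,
\[
\Prob(\Lambda_j=x)=e^{-x}\Prob(\Lambda_J=x).
\]
Let $a=\E\Lambda_J$, which is a positive multiple of $n$, and take blocks of size $\lfloor e^a/4\rfloor$. By the binomial local limit theorem, $\Prob(\Lambda_J=x)\ge c/\sqrt n$ at each lattice point of $[a,a+\frac12\log m]$.

Let $\cA_j$ return the score $\gamma x_k$, where $k$ maximizes $\Lambda_k$ in the block of $j$, with random tie breaking. These algorithms and $\cA_*$ are $\mathcal G$-equivariant. Condition on $\Lambda_J=x$ for one of the lattice points above. Another index in the true block reaches $x$ with probability at most $1/4$. Some index other than $J$ reaches $x$ with probability at least $1-\exp(-c\sqrt{m/n})=1-o(1)$, and then the posterior mass of $J$ is at most $1/2$. Therefore $\cA_J$ returns the true score and $J'\ne J$ with conditional probability at least $1/4$.

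Summing over $x$ shows that this event has probability at least $c\log m/\sqrt n$. On it, the difference in Lemma~\ref{lem:two} equals $\{2s(\gamma)-1\}^2/2$.
\end{proof}

\section{Inference under Gaussian predictors}\label{app:gauss}

\subsection{The reduced experiment}

Let $P(\theta,u,\Omega)$ denote model \eqref{eq:gauss} with slope $u$ and covariance $\Omega^{-1}$. We define a \emph{reduced experiment} $\Prob_\vt$ as follows. Draw a uniformly distributed $p$-dimensional subspace of $\R^n$, with chosen basis $Q$. Independently draw $\omega=(\Omega,U)$, where $\Omega\sim\operatorname{Wishart}_p(n,I)$ and $U$ is independent and uniform on the sphere. Let $Z=Q\Omega^{1/2}U$ and draw independent $Y_i\sim\operatorname{Bernoulli}\{s(\theta+\gamma Z_i)\}$. Obtain $\widetilde f$ by applying $\cA$ to the rows $Q_i$ and the responses. The target is
\[
F_\vt(\omega)=F\{\widetilde f,P(\theta,\gamma\Omega^{1/2}U,\Omega)\}.
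\]

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Choose $L$ with $L^\top L=\Sigma$ and $L\beta=\gamma e_1$. Then $\mathbf X=GL$ for a standard Gaussian matrix $G$. In its polar decomposition $G=QO(G^\top G)^{1/2}$, the three factors are independent and $O$ is Haar orthogonal. Thus $\Omega=OG^\top GO^\top$ is Wishart and independent of $(Q,O)$, and $M=\Omega^{1/2}OL$. With $U=Oe_1$, we get $Z=Ge_1$ and
\[
M\Sigma^{-1}M^\top=\Omega,\qquad M\beta=\gamma\Omega^{1/2}U.
\]
In the coordinates $q=M^{-\top}x$, the true population is therefore $P(\theta,\gamma\Omega^{1/2}U,\Omega)$, and $\Fx=F_\vt(\omega)$. Because $X_i=M^\top Q_i$, equivariance shows that $\widetilde f$, given $\cD$, is distributed as the output of $\cA$ on $(Q,\mathbf Y)$. Hence $(\cI,\Fx)$ follows the reduced experiment. The conditional distribution of $\omega$ given $\cI$ is its marginal distribution tilted by the likelihood of $\mathbf Y$.

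Under $\nu_\vt$, the identity $\mathbf X^\top\mathbf X=M^\top M$ gives $\Omega^*=M(\Sigma^*)^{-1}M^\top\sim\operatorname{Wishart}_p(n,I)$. Moreover, $M(\Sigma^*)^{-1/2}$ equals $(\Omega^*)^{1/2}$ times an orthogonal matrix. So $M\beta^*=\gamma(\Omega^*)^{1/2}U^*$ with $U^*$ independent and uniform. The tilt $\cL$ is the same likelihood, which proves the first assertion. Finally,
\[
\Prob(\Fx\notin J_\alpha)\le\Prob(\vt\notin\mathcal C)+\Prob\{\Fx\notin I_{\alpha/2}(\vt)\}\le\alpha.\qedhere
\]
\end{proof}

The same argument identifies $\Pi$ with the posterior of $(\omega,\vt)$ given $\cI$ under the uniform prior on $\Theta$. From now on, we work in the reduced experiment under Condition G, with $n$ sufficiently large.

\subsection{The two scalar parameters}

\begin{lemma}\label{lem:scalar}
Let $\vt\in\Theta$.

(a) For all $t>0$, $\Prob_\vt(\sqrt n\|\widehat\vt-\vt\|\ge t)\le Ce^{-ct^2}$.

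(b) For each fixed $t$, there is a variable $D_t$ such that $D_t^{-1}\le d\Prob_{\vt'}/d\Prob_\vt\le D_t$ whenever $\|\vt'-\vt\|\le t/\sqrt n$. For each fixed $k$ and large $n$, $\E_\vt D_t^k\le C_{k,t}$.
\end{lemma}

\begin{proof}
Given $(Z,\mathbf Y)$, the column space is spanned by $Z\sim N_n(0,I)$ and a uniform $(p-1)$-dimensional subspace of $Z^\perp$. With $a_n=Z^\top\mathbf Y/(\sqrt n\|Z\|)$, it follows that
\[
\|Q^\top\mathbf Y\|^2/n=a_n^2+(\bar Y-a_n^2)b',\qquad b'\sim\operatorname{Beta}\{(p-1)/2,(n-p)/2\}.
\]
By Bernstein's inequality, $(\bar Y,a_n,b')$ is within $v$ of $(\psi(\vt),\kappa')$ except with probability $Ce^{-cnv^2}$, for $0<v\le1$. Both $1-\kappa'$ and $\psi_2(\vt)=\gamma\E s'(\theta+\gamma Z_1)$ are bounded below. Hence the same bound holds for $(\bar Y,\widehat a)-\psi(\vt)$. The map $\psi$ is the gradient of $\E\log(1+e^{\theta+\gamma Z_1})$, which is strongly convex on $\Theta$. Since $\Theta$ is bounded, (a) follows.

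For (b), let $S=n^{-1/2}\sum_i\{Y_i-s(\theta+\gamma Z_i)\}(1,Z_i)$. Because $0\le\ell_y''\le1/4$, Taylor's formula shows that
\[
D_t=\exp\{t\|S\|+t^2(1+\|Z\|^2/n)/8\}
\]
bounds the likelihood ratio and its inverse. The summands of $S$ are independent, centered, and sub-Gaussian, which gives the moments.
\end{proof}

The next lemma converts bounds under the true parameter into posterior bounds. It is a variant of the usual argument by tests and prior mass (Ghosal et al., 2000).

\begin{lemma}\label{lem:transfer}
For every nonnegative function $\varphi(\cI,\omega,\vt')$ and every $\vt\in\Theta$,
\[
\E_\vt\int\varphi\,d\Pi\le C\int_\Theta n\,e^{-cn\|\vt'-\vt\|^2}(\E_{\vt'}\varphi^2)^{1/2}\,d\vt'.
\]
\end{lemma}

\begin{proof}
On the sample space of $\cI$, let $\mathbb M=n\int_\Theta\Prob_{\vt'}\,d\vt'$ and $\rho_\vt=d\Prob_\vt/d\mathbb M$. By Bayes' formula, the left side equals $n\int_\Theta\E_{\vt'}(\varphi\rho_\vt)\,d\vt'$. By the Cauchy--Schwarz inequality, it suffices to prove that $\E_{\vt'}\rho_\vt^2\le Ce^{-cn\|\vt'-\vt\|^2}$.

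The part of $\Theta$ within $n^{-1/2}$ of $\vt$ has area at least $c/n$. Lemma~\ref{lem:scalar}(b) and Jensen's inequality give
\[
\rho_\vt\le C/\E_\vt(D_1^{-1}\mid\cI)\le C\,\E_\vt(D_1\mid\cI),
\]
so $\E_\vt\rho_\vt^4\le C$. For an event $\mathcal E$ determined by $\cI$, H\"older's inequality now gives
\[
\int_{\mathcal E}\rho_{\vt'}\rho_\vt^2\,d\mathbb M
\le(\E_{\vt'}\rho_{\vt'}^2\mathbf 1_{\mathcal E})^{1/3}(\E_\vt\rho_\vt^2\mathbf 1_{\mathcal E})^{2/3}
\le C\,\Prob_{\vt'}(\mathcal E)^{1/6}\Prob_\vt(\mathcal E)^{1/3}.
\]
Apply this to the event that $\widehat\vt$ is closer to $\vt$ than to $\vt'$, and to its complement. In each case, Lemma~\ref{lem:scalar}(a) bounds one of the two probabilities by $Ce^{-cn\|\vt'-\vt\|^2}$.
\end{proof}

\subsection{Concentration of realized performance}

\begin{lemma}\label{lem:center}
There are statistics $T_\vt=T_\vt(\cI)$, $\vt\in\Theta$, such that $|T_\vt-T_{\vt'}|\le C\|\vt-\vt'\|$ for every value of $\cI$, and $\E_\vt(\Fx-T_\vt)^8\le Cn^{-4}$.
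\end{lemma}

\begin{proof}
The conditional distribution of $\omega$ is not log-concave. We compare the experiment with a mixture over nearby values of $\gamma$ that has a log-concave posterior.

\step1{Smoothness in the population}
Let $\lambda=1+\{n/\lambda_{\min}(\Omega)\}^{1/2}$. Along a smooth path of parameters, the score function of $P(\theta,u,\Omega)$ has second moment at most
\[
\tfrac12\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F^2+\tfrac14(\dot\theta^2+\|\Omega^{-1/2}\dot u\|^2).
\]
Differentiating the density and applying the Cauchy--Schwarz inequality gives, for $|\theta|\le\theta_+$,
\begin{equation}\label{eq:smooth}
|\dot F|\le C\lambda\bigl(|\dot\theta|+\|\Omega^{-1/2}\dot u\|+\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F\bigr).
\end{equation}
No regularity of $\widetilde f$ is used for a bounded loss. The AUC is the expectation of a bounded function of two observations, divided by $\Prob(Y=1)\Prob(Y=0)\ge s(-\theta_+)^2/4$. For the log loss, the slope $M\widehat\beta$ of $\widetilde f$ has squared norm at most $Kn$, so the loss has $L^2$ norm at most $C\lambda$. In particular,
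\begin{equation}\label{eq:lip}
|F_{\vt'}(\omega)-F_\vt(\omega)|\le C\lambda\|\vt'-\vt\|.
\end{equation}

\step2{A log-concave representation}
Let $\Xi$ be an $n\times p$ standard Gaussian matrix with first row $\xi^\top$, and let $\Omega=\Xi^\top\Xi$. The matrix $\Xi\Omega^{-1/2}$ is a uniform orthonormal frame independent of $\Omega$. Hence
\[
\xi=\sqrt b\,\Omega^{1/2}U,\qquad b\sim\operatorname{Beta}\{p/2,(n-p)/2\},
\]
with $b$, $\Omega$, and $U$ independent. Let $\tau=\gamma\sqrt{n/p}\le C$. Consider the auxiliary experiment in which the log odds of $Y_i$ are $\theta+\tau Q_i^\top\xi$ and the target is
\[
\Phi_\vt(\Xi)=F\{\widetilde f,P(\theta,\tau\xi,\Xi^\top\Xi)\}.
\]
Given $b$, this is the reduced experiment at $(\theta,\gamma\sqrt{nb/p})$. Given $\cI$, the distribution $\Gamma_\vt$ of $\Xi$ has density proportional to
\[
\exp\{-\|\Xi\|_F^2/2-V_\vt(\xi)\},\qquad V_\vt(\xi)=\sum_i\ell_{Y_i}(\theta+\tau Q_i^\top\xi).
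\]
We define $T_\vt=\int\Phi_\vt\,d\Gamma_\vt$.

Since $V_\vt$ is convex, the distribution of $\xi$ under $\Gamma_\vt$ is the image of the standard Gaussian distribution under a 1-Lipschitz map (Caffarelli, 2000). The other rows remain independent and standard Gaussian. The Gaussian moment inequality (Pisier, 1986) therefore gives, with dimension-free $C_k$,
\begin{equation}\label{eq:poincare}
\Bigl\|\varphi-\int\varphi\,d\Gamma_\vt\Bigr\|_{L^k(\Gamma_\vt)}\le C_k\bigl\|\,\|\nabla\varphi\|_F\bigr\|_{L^k(\Gamma_\vt)}.
\end{equation}
The function $\Phi_\vt$ is smooth unless the last $n-1$ rows are rank deficient. That set has codimension $n-p\ge2$, so \eqref{eq:poincare} applies.

Proposition~10.4 of Halko et al.\ (2011), applied to those rows, gives
\[
\Prob\{\lambda\ge1+ent/(n-p)\}\le t^{-(n-1-p)}\qquad(t\ge1).
\]
Thus each fixed moment of $\lambda$ is bounded, both unconditionally and under $\Gamma_\vt$. We also have $\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F\le2\lambda\|\dot\Xi\|_F/\sqrt n$. By \eqref{eq:smooth}, $\|\nabla_\Xi\Phi_\vt\|_F\le C\lambda^2/\sqrt n$. For every value of $\cI$, we conclude that
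\begin{equation}\label{eq:conc}
\|\Phi_\vt-T_\vt\|_{L^{16}(\Gamma_\vt)}\le C/\sqrt n.
\end{equation}

\step3{Dependence on $\vt$}
Differentiation under the integral gives
\[
\nabla_\vt T_\vt=\int\nabla_\vt\Phi_\vt\,d\Gamma_\vt-\operatorname{Cov}_{\Gamma_\vt}(\Phi_\vt,\nabla_\vt V_\vt).
\]
The first term is bounded by \eqref{eq:smooth}, because $\|\Omega^{-1/2}\xi\|\le1$. Next, $\|\nabla_\xi V_\vt\|\le\tau\sqrt n$, and integration by parts gives $\int\xi^\top(\xi+\nabla_\xi V_\vt)\,d\Gamma_\vt=p$. Hence $\int\|\xi\|^2d\Gamma_\vt\le Cn$.

With $e_i=s(\theta+\tau Q_i^\top\xi)-Y_i$, the components of $\nabla_\vt V_\vt$ are $\sum_ie_i$ and $\sqrt{n/p}\,\xi^\top Q^\top e$. Their gradients in $\xi$ have norm at most $C(\sqrt n+\|\xi\|)$. By \eqref{eq:poincare}, their variances are at most $Cn$. Together with \eqref{eq:conc}, this gives $\|\nabla_\vt T_\vt\|\le C$.

\step4{Return to fixed $\vt$}
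Since $\E(nb/p-1)^2\le2/p$, we have $|\gamma\sqrt{nb/p}-\gamma|\le t/\sqrt n$ with probability at least $1/2$, for a constant $t$. Average the sixteenth power of \eqref{eq:conc} in the auxiliary experiment and condition on $b$. We find a deterministic $\vt'=(\theta,\gamma')$ within $t/\sqrt n$ of $\vt$ such that
\[
\E_{\vt'}\{F_{\vt'}(\omega)-T_\vt\}^{16}\le Cn^{-8}.
\]
Lemma~\ref{lem:scalar}(b) and the Cauchy--Schwarz inequality give $\E_\vt\{F_{\vt'}(\omega)-T_\vt\}^8\le Cn^{-4}$. Finally, \eqref{eq:lip} replaces $F_{\vt'}$ by $F_\vt$. Neither step requires $\vt'\in\Theta$.
\end{proof}

\subsection{Rates, coverage, and optimality}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\widetilde T=T_{\widehat\vt}$. By Lemmas~\ref{lem:scalar}(a) and~\ref{lem:center}, $\E_{\vt'}\{F_{\vt'}(\omega)-\widetilde T\}^8\le Cn^{-4}$ for all $\vt'\in\Theta$. Lemma~\ref{lem:transfer} with $\varphi=\{F_{\vt'}(\omega)-\widetilde T\}^4$ gives, for $F^*$ drawn under $\Pi$,
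\begin{equation}\label{eq:fourth}
\E_\vt(F^*-\widetilde T)^4\le C/n^2.
\end{equation}
By Jensen's inequality, the same bound holds for $\widehat F-\widetilde T$. This proves the moment bounds. It also shows that the posterior variance of $F^*$ has mean at most $C/n$, so Chebyshev's inequality bounds the length of $I_\alpha$.

By Lemma~\ref{lem:scalar}(a), $\sup_\Theta r\le C_\alpha/\sqrt n$. Thus $\mathcal C$ lies within $t/\sqrt n$ of $\vt$ with probability arbitrarily close to one, for large fixed $t$. For every $\vt'\in\Theta$ in this ball, Bayes' formula, Lemma~\ref{lem:scalar}(b), and \eqref{eq:lip} give
\[
\int|F^*-T_\vt|\,d\Pi_{\vt'}\le\E_\vt(D_t\mid\cI)\,\E_\vt\bigl\{D_t(|\Fx-T_\vt|+Ct\lambda/\sqrt n)\mid\cI\bigr\}=:\Delta_t.
\]
The variable $\Delta_t$ does not depend on $\vt'$, and $\E_\vt\Delta_t\le C_t/\sqrt n$ by H\"older's inequality. By Markov's inequality, each $I_{\alpha/2}(\vt')$ lies within $4\Delta_t/\alpha$ of $T_\vt$. On the event above, the length of $J_\alpha$ is at most $8\Delta_t/\alpha$.
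\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We append any invariant randomization to $\cI$, which does not change the posterior. Let $(\vt^*,F^*)$ and $(\vt^{**},F^{**})$ be independent draws from $\Pi$. Let $\chi^*$ and $\chi^{**}$ indicate that their parameters lie in $\cW$.

\step1{Exchange of the truth and a draw}
By Lemma~\ref{lem:transfer}, $\Prob_\vt(\chi^*=0)\le C\exp\{-cn\operatorname{dist}(\vt,\cW^c)^2\}$. Hence
\begin{equation}\label{eq:edge}
w^{-2}\int_\cW\Prob_\vt(\chi^*=0)^{1/2}\,d\vt\le\frac C{w\sqrt n}.
\end{equation}
Under the uniform prior on $\Theta$, the pairs $(\vt,\Fx)$ and $(\vt^*,F^*)$ are exchangeable given $\cI$. Restricting both parameters to $\cW$ gives, for nonnegative $\varphi$,
\begin{equation}\label{eq:swap}
\E_\cW\{\varphi(\cI,\Fx)\chi^*\}=\E_\cW\{\varphi(\cI,F^*)\chi^*\}.
\end{equation}
Take $\varphi(\cI,z)=\mathbf 1\{z\in I_\alpha\}\mathbf 1_{\mathcal E}$ and use \eqref{eq:edge} to remove $\chi^*$. Part (a) follows because $\Pi(F^*\in I_\alpha)\ge1-\alpha$, with equality in the absence of atoms.

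\step2{Mean squared error}
Let $v=\operatorname{Var}_\Pi(F^*)$ and $\epsilon=C/(wn^{3/2})$. Split according to $\chi^*$, and use \eqref{eq:swap}, \eqref{eq:edge}, and the fourth moment in Theorem~\ref{thm:rate}. This gives $\E_\cW(\widehat F-\Fx)^2\le\E_\cW v+\epsilon$.

For the competitor, let $a_k=\E\{(F^*-T)^k\chi^*\mid\cI\}$. Since $a_0\le1$,
\[
a_2\ge a_0a_2-a_1^2=\tfrac12\E\{(F^*-F^{**})^2\chi^*\chi^{**}\mid\cI\}
\ge v-\E\{(F^*-F^{**})^2(1-\chi^*)\mid\cI\}.
\]
By \eqref{eq:fourth} and \eqref{eq:edge}, the last conditional expectation has mean at most $\epsilon$. By \eqref{eq:swap}, $\E_\cW(T-\Fx)^2\ge\E_\cW a_2\ge\E_\cW v-\epsilon$. This proves (b).
\end{proof}

For Remark~\ref{rem:mle}, project the estimator $T$ of Park and Lee onto $[\widehat B\pm t/\sqrt n]$ to obtain an invariant estimator $T'$. If this interval contains $B_{\rm ext}$, projection does not increase the error. Otherwise, the error of $T'$ is at most twice that of $\widehat B$. Hence
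\[
n\E_\cW(T'-B_{\rm ext})^2\le\E_\cW\min\{n(T-B_{\rm ext})^2,4t^2\}+C/t^2.
\]
Apply (b) to $T'$, let $n\to\infty$, and then let $t\to\infty$.

\section{Estimation under general predictors}\label{app:general}

\subsection{The bound for arbitrary priors}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
We may assume that $K_0$ and $H$ are finite. Let $N=n+1$, and let $\E_0$ and $\E_1$ denote expectation under the two priors. Under $\Pi_0$, let $\bar\eta_k$ be the posterior mean from $k$ observations, and let $C_n(x,x')=\operatorname{Cov}\{\eta(x),\eta(x')\mid\cD\}$. Because $\widehat g$ and $\eta$ are independent given $\cD$,
\begin{equation}\label{eq:split}
\E_0\langle\widehat g,\widehat\eta-\eta\rangle^2\le\E_0\|C_n\|_{L^2(\mu\otimes\mu)}+\E_0\|\widehat\eta-\bar\eta_n\|_\mu^2.
\end{equation}

\step1{An artificial patient}
Draw a new predictor vector from $\mu$ and give it a fair coin toss as its response. Insert this pair at a uniform position in $\cD$, and call the result $\cD^+$. Under either prior, the density of $(\eta,\cD^+)$ with respect to the distribution of $\eta$ and $N$ genuine observations is
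\[
\bar r=\frac1N\sum_{i=1}^Nr_i,\qquad r_i=\frac{Y_i}{2\eta(X_i)}+\frac{1-Y_i}{2\{1-\eta(X_i)\}}.
\]
Given $\eta$, the $r_i$ are independent with mean one. Thus $\operatorname{Var}_0(\bar r)=(K_0-1)/N$.

\step2{The posterior covariance}
Let $e_k=\E_0\|\eta-\bar\eta_k\|_\mu^2$. Applying the rule $\bar\eta_N$ to $\cD^+$ gives a randomized estimator based on $n$ observations. Its risk is at least $e_n$. Since the squared error lies in $[0,1]$,
\[
e_n\le\E_0(\bar r\,\|\eta-\bar\eta_N\|_\mu^2)\le e_N+(K_0/n)^{1/2}.
\]
On the other hand, Bayes' formula gives
\[
\bar\eta_N(x)-\bar\eta_n(x)=C_n(x,X_N)\frac{Y_N-\bar\eta_n(X_N)}{\bar\eta_n(X_N)\{1-\bar\eta_n(X_N)\}}.
\]
The fraction has conditional second moment at least four. Therefore
\[
4\,\E_0\|C_n\|_{L^2(\mu\otimes\mu)}^2\le\E_0\|\bar\eta_N-\bar\eta_n\|_\mu^2=e_n-e_N\le(K_0/n)^{1/2}.
\]
This bounds the first term of \eqref{eq:split} by $(K_0/n)^{1/4}$.

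\step3{The effect of the working prior}
Let $d_k$ be the relative entropy of the marginal distribution of $k$ observations under $\Pi_0$ with respect to that under $\Pi_1$. Let $\phi=\log(\cL_0/\cL_1)$, so that $d_N=\E_0\phi\le H$. The chain rule and Pinsker's inequality give
\[
2\,\E_0\|\widehat\eta-\bar\eta_n\|_\mu^2\le d_N-d_n.
\]
The insertion in Step~1 is the same randomization under both priors, so it does not increase relative entropy. The variational formula for relative entropy, with test function $\phi(\cD^+)$, gives
\[
d_n\ge\E_0(\bar r\phi)-\log\E_1(\bar re^\phi)\ge d_N-H(K_0/N)^{1/2}-\E_1\{(\bar r-1)e^\phi\}.
\]
Here we used $\E_1e^\phi=1$ and $\log z\le z-1$.

Under $\Pi_1$, we have $0\le r_i\le1/(2\delta)\le\sqrt N$ and $\E(r_i^2\mid\eta)\le1/(2\delta)$. Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\log\E_1\exp\{\sqrt N(\bar r-1)\}\le1/(2\delta)$. A second use of the variational formula gives
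\[
\sqrt N\,\E_1\{(\bar r-1)e^\phi\}\le\E_1(\phi e^\phi)+\frac1{2\delta}\le H+\frac1{2\delta}.
\]
Because $K_0\ge1$, the second term of \eqref{eq:split} is at most $(K_0^{1/2}H+\delta^{-1})/\sqrt n$.
\end{proof}

\subsection{The exchangeable prior}

\begin{proof}[Proof of Theorem~\ref{thm:exchangeable}]
Let $\epsilon=\{m\log^2(np)/n\}^{1/3}\ge n^{-1/3}$. The claimed bound is $C\sqrt n\,\epsilon^2$. All errors in the theorem are at most one in absolute value, so we may assume $\epsilon\le1$.

\step1{Reduction to a random permutation}
In case (a), let $\sigma\in\mathcal G$. If $\cD$ has coefficient $\beta$, then $\sigma\cD$ has coefficient $\sigma\beta$ and the same predictor distribution. Both $\widehat f$ and $\widehat\eta$ are equivariant, so the distribution of $(\widehat F,\Fx,\|\widehat f\|_\mu)$ is unchanged. In case (b), we condition on the orbit of $\beta$. In both cases, it suffices to take $\Pi_0$ to be the distribution of the model with coefficient $\sigma\beta$, where $\sigma$ is uniform on $\mathcal G$ and each $\sigma\beta$ satisfies \eqref{eq:moments}.

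Let $\Pi_1$ be the working prior. In Theorem~\ref{thm:prior}, we have $\delta^{-1}=1+n^{1/3}$. We also have $K_0\le K$, since $1/[4s(v)\{1-s(v)\}]\le e^{|v|}$. We next prove that $H\le Cn\epsilon^2$.

\step2{Prior mass near the orbit}
Round each $\beta_j$ toward zero to the grid $\{0\}\cup\{\pm\epsilon p^{-1/2}(1+\epsilon)^k:k\ge0\}$. The rounding error has norm at most $C\epsilon$. Subtract its mean in each block, which does not increase the norm. We obtain a vector $\beta'$ such that $\beta'-\beta$ sums to zero in each block and $\|\beta'-\beta\|\le C\epsilon$. Counting separately in each block, $\beta'$ has $J\le Cm\epsilon^{-1}\log(np)$ distinct values, all bounded by $C$.

For the link, move outward from zero and choose each slope $\pm1$ to move toward $h$. The resulting path stays within $2n^{-1/3}$ of $h$. Let $\mathcal B$ be the set of $(\widetilde\theta,\widetilde\beta,\widetilde h)$ such that $|\widetilde\theta-\theta|\le\epsilon/p$, $\|\widetilde\beta-\beta'\|_\infty\le\epsilon/p$, and $\widetilde h$ follows this path on $[-\log n,\log n]$.

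Under a Dirichlet process with concentration one, the cluster of the first unassigned index has uniformly distributed size. Thus any prescribed list of $J$ cluster sizes has probability at least $p^{-J}$. The cluster values are independent Cauchy variables. Hence
\begin{equation}\label{eq:mass}
\Pi_1\Bigl(\bigcup_{\sigma\in\mathcal G}\sigma\mathcal B\Bigr)\ge2^{-Cn^{1/3}\log n}\,p^{-J}(c\epsilon/p)^{J+1}\ge e^{-Cn\epsilon^2}.
\end{equation}

\step3{Likelihood ratios}
Fix $\sigma$ and a point of $\mathcal B$. Let $V=\theta+X^\top\sigma\beta$, $W=h(V)$, and $\widetilde W=\widetilde h(\widetilde\theta+X^\top\sigma\widetilde\beta)$. By \eqref{eq:moments}, the two indices differ by at most $C\epsilon$ in $L^2$. In addition,
\[
|\widetilde h(V)-h(V)|\le2n^{-1/3}+2(|V|-\log n)_+,\qquad \E(|V|-\log n)_+^2\le K/n.
\]
Thus $\E(\widetilde W-W)^2\le C\epsilon^2$.

Let $[\,\cdot\,]$ denote clipping at $\pm t$, where $t=\frac13\log n$. The log likelihood ratio for one observation is $\Delta_1+\Delta_2$, with
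\[
\Delta_1=\ell_Y([\widetilde W])-\ell_Y([W]),\qquad \Delta_2=\ell_Y([W])-\ell_Y(W).
\]
We have $|\Delta_1|\le|\widetilde W-W|$, and Taylor's formula gives
$\E(\Delta_1\mid X)\le e^{-t}|\widetilde W-W|+(\widetilde W-W)^2/8$.
The term $\Delta_2$ vanishes unless $|W|>t$, an event of probability at most $Ke^{-t}$. On that event,
\[
\Delta_2\le e^{-t},\qquad \E(\Delta_2^2\mid X)\le e^{-2t}+e^{-|W|}(|W|-t)^2\le2e^{-t}.
\]
Since $e^{-t}\le\epsilon$, the mean and second moment of $\Delta_1+\Delta_2$ are at most $C\epsilon^2$. The mean is a relative entropy and hence nonnegative. The sum $\Lambda$ over $n+1$ observations therefore has $L^2$ norm at most $Cn\epsilon^2$.

\step4{The information advantage}
The prior $\Pi_1$ conditioned on the set in \eqref{eq:mass} is $\mathcal G$-invariant. It is therefore the distribution of a uniform permutation applied to an independent random point of $\mathcal B$. We use the same permutation as in $\Pi_0$ and draw the point independently of the data. Then
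\[
\cL_1/\cL_0\ge e^{-Cn\epsilon^2}\,\E_0(e^{-\Lambda}\mid\text{data}).
\]
By Jensen's inequality, $\phi=\log(\cL_0/\cL_1)\le Cn\epsilon^2+\E_0(\Lambda\mid\text{data})$. For the negative part, $\Prob_0(\phi<-z)\le e^{-z}$. Hence $H\le Cn\epsilon^2$, and Theorem~\ref{thm:prior} gives
\begin{equation}\label{eq:final}
\E_0\langle\widehat g,\widehat\eta-\eta\rangle^2\le C\sqrt n\,\epsilon^2.
\end{equation}

\step5{Performance measures}
For a bounded loss $l(y,v)$, the error $\widehat F-\Fx$ is the inner product in \eqref{eq:final} with $\widehat g=l(1,\widehat f)-l(0,\widehat f)$. For the log loss, $\widehat R-R_{\rm ext}=-\langle\widehat f,\widehat\eta-\eta\rangle$.

For the AUC, let $\pi=\langle1,\eta\rangle$ and $\widehat g(x)=\mu\{\widehat f<\widehat f(x)\}+\frac12\mu\{\widehat f=\widehat f(x)\}$. Symmetry of the ranking kernel gives
\[
A_{\rm ext}=\frac{\langle\widehat g,\eta\rangle-\pi^2/2}{\pi(1-\pi)},
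\]
and the same formula with $\widehat\eta$ gives $\widehat A$. By Jensen's inequality, $\min(\pi,1-\pi)\ge1/(1+K)$. Since both AUC values lie in $[0,1]$,
\[
|\widehat A-A_{\rm ext}|\le C\{|\langle\widehat g,\widehat\eta-\eta\rangle|+|\langle1,\widehat\eta-\eta\rangle|\}.
\]
In each case, \eqref{eq:final} gives the result.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

arXiv:2612.22189 (2026). A stability theory of cross-validation: bias and variance in high dimensions.

arXiv:2612.41595 (2027). The variance of cross-validation in the proportional regime: exact laws and critical learners.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS}.

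Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties. arXiv:2611.21877.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.

Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 27--42.

Dalton, L. A. and Dougherty, E. R. (2011). Bayesian minimum mean-square error estimation for classification error, Parts I and II. \emph{IEEE Trans. Signal Process.} 59, 115--144.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

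Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.

Harrell, F. E., Lee, K. L., and Mark, D. B. (1996). Multivariable prognostic models. \emph{Stat. Med.} 15, 361--387.

Hu, H. and Simchi-Levi, D. (2026). Interleaved resampling and refitting: data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.

Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

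Polyanskiy, Y., Poor, H. V., and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56, 2307--2359.

Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82, 965--996.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp.}

Severini, T. A., Mukerjee, R., and Ghosh, M. (2002). On an exact probability matching property of right-invariant priors. \emph{Biometrika} 89, 952--957.

Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

Yekutieli, D. and Weinstein, A. (2019). Hierarchical Bayes modeling for large-scale inference. arXiv:1908.08444.

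Zollanvari, A. and Dougherty, E. R. (2013). Moments and root-mean-square error of the Bayesian MMSE estimator of classification error in the Gaussian model. arXiv:1310.1519.
\endgroup

\end{document}
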